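\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\DeclareMathOperator{\rank}{rank}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bX}{\mathbf{X}}

\title{Spectra of deep products of sparse random matrices\\ with continuous weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the limiting spectrum of a product of $L$ independent $n\times n$ matrices with a fixed mean number $d$ of nonzero entries per row, as $n$ and $L$ both diverge. The weights are i.i.d., have all moments, and satisfy a H\"older small-ball bound; Gaussians and uniform phases qualify, but random signs do not. They are placed on Erd\H{o}s--R\'enyi graphs with $d>1$, where we assume $\log L=o(n)$, or on unions of $d\ge2$ random permutations, where $L$ may grow at any rate. We prove that the $L$th roots of the singular values of the product, and of the moduli of its eigenvalues, follow the law that the non-Hermitian cavity method assigns to the eigenvalue moduli of a \emph{single} factor. In the permutation model this law also gives the limiting Lyapunov spectrum, and for uniform phases its distribution function is $(d-1)r^2/(d^2-r^2)$ on $[0,\sqrt d]$. For symmetric weights and $L\gg\log n$, we prove the formula of Cook and Derrida for the growth rate of the largest singular value. In the Erd\H{o}s--R\'enyi model, the rank of the product is asymptotically a positive fraction of $n$ that depends only on $d$. The main tool is Gurvits's inequality for mixed discriminants.
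\end{abstract}

\tableofcontents

\section{Introduction}\label{sec:intro}

This paper concerns the Wishart product matrix
\begin{equation}
\bK=\bP_L^*\bP_L,\qquad \bP_L=\bX_L\cdots\bX_1,
\end{equation}
when the independent $n\times n$ factors are sparse: each has about $d$ nonzero entries per row, with $d$ fixed as $n\to\infty$. For dense Gaussian factors, Zavatone-Veth and Pehlevan \cite{zvp} computed the bulk spectrum and the extremal eigenvalues of $\bK$ by the replica method, and they singled out sparse factors as a direction for further work. Sparse ensembles are not rotation-invariant, so neither M\"uller's equation \cite{muller} nor the exact formulas for Ginibre products apply to them.

We show that at large depth the spectrum nevertheless has a simple description. For the two ensembles with continuous weights defined in \S\ref{sec:cavity}, the growth rates per layer of the singular values and eigenvalues of $\bP_L$ are distributed as the radial part of the Brown measure of one factor. This holds however slowly $L$ diverges. It holds however fast $L$ diverges in one ensemble, and for all subexponential $L$ in the other.

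The limiting law itself is not new. It is the law computed by the non-Hermitian cavity method \cite{rogers,mnr}. Sah, Sahasrabudhe, and Sawhney \cite{sss} proved that the eigenvalue distribution of a single sparse Bernoulli matrix converges. Our contribution is to prove that the cavity law governs deep products. To our knowledge, the limiting Lyapunov spectrum had not been determined for either ensemble.

\subsection{Limiting regimes and earlier work}

Sparse products describe linear dynamics on a randomly rewired network, and signal propagation in a randomly pruned deep linear network. As for dense products, there are three asymptotic regimes.
\begin{itemize}
\item \emph{Width first.} At fixed $L$, the singular values are determined by the tree that approximates the layered graph locally. Cavity equations for this regime were studied by Dupic and P\'erez Castillo \cite{dupic}; see also \cite{castillo}. If one then sends $L\to\infty$, the Brown measure appears, for bounded operators, through a theorem of Haagerup and Schultz \cite{hs09}. Their theorem is the closest precursor of ours, but it concerns the limiting operator and gives no control at a prescribed depth $L(n)$.

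\item \emph{Depth first.} At fixed $n$ one obtains the Lyapunov exponents. For dense factors, their distribution tends to Newman's triangle law \cite{newman,isopi}. For sparse factors, Cook and Derrida \cite{cook} predicted the largest exponent by analogy with directed polymers on a tree. The problem on the tree was solved rigorously in \cite{des}.

\item \emph{Joint limits.} For dense factors, the exchange of the two limits is well understood \cite{abk,hp,hj}, and recent work reaches local edge statistics \cite{goe}. These analyses use invariance, exact formulas, or the presence of order $n$ random entries in each row.
\end{itemize}

Local information alone cannot justify exchanging the limits. Consider bidiagonal factors whose diagonal entries have modulus $1$ and whose subdiagonal entries have modulus $2$. All Lyapunov exponents vanish. Yet $\bP_L$ has a minor of order $n-L$ and modulus $2^{L(n-L)}$, so for $L\ll n$ a positive fraction of its singular values grow exponentially. A proof must therefore use a global property of the graph. We use expansion.

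\subsection{Roadmap}
\begin{itemize}
\item In \S\ref{sec:cavity}, we define the ensembles and recall the cavity law. The facts that we need at fixed depth are collected in Appendix \ref{app:fixed}.
\item In \S\ref{sec:bulk}, we state the limit theorem for the bulk spectrum. Its proof rests on a scaling inequality (Appendix \ref{app:scaling}), which is applied to the two ensembles in Appendices \ref{app:regular} and \ref{app:poisson}. The limit is identified in Appendix \ref{app:limit}.
\item In \S\ref{sec:rate}, we give a rate of convergence in depth that does not depend on the width, for regular expanders.
\item In \S\ref{sec:extreme}, we determine the growth rate of the largest eigenvalue of $\bK$ and the fraction of zero eigenvalues. The proofs are in Appendix \ref{app:extreme}.
\item In \S\ref{sec:conclusion}, we discuss what remains open.
\end{itemize}

\section{Cavity description of the bulk spectrum}

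We write $s_1(\bA)\ge s_2(\bA)\ge\cdots$ for the singular values of a matrix, $\lambda_i(\bA)$ for its eigenvalues, and $|\bA|=(\bA^*\bA)^{1/2}$. The submatrix with rows $S'$ and columns $S$ is $\bA_{S',S}$. A scalar added to a matrix stands for a multiple of the identity. Constants $C$ may change from line to line and never depend on $n$ or $L$.

\subsection{The cavity method for a single factor}\label{sec:cavity}

Take layers $0,1,2,\dots$, each a copy of $\{1,\dots,n\}$. Join layer $\ell-1$ to layer $\ell$ by a random bipartite multigraph, independently for each $\ell$. Give every edge an independent copy of a real or complex random weight $\xi$. Then $(\bX_\ell)_{ji}$ is the total weight of the edges from vertex $i$ of layer $\ell-1$ to vertex $j$ of layer $\ell$. We consider two ensembles.
\begin{itemize}
\item In the \emph{Poisson ensemble}, each of the $n^2$ possible edges is present independently with probability $d/n$, where $d>1$.
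\item In the \emph{regular ensemble}, the graph is the union of $d\ge2$ independent uniform perfect matchings.
\end{itemize}
Throughout the paper we assume that, for some $\alpha,C_0>0$,
\begin{equation}\label{eq:weights}
\E|\xi|^k<\infty\ \text{ for all }k,\qquad \sup_{a\in\mathbb C}\Prob(|\xi-a|\le t)\le C_0t^\alpha\ \text{ for all }t>0.
\end{equation}
We call a sequence of depths $L=L(n)$ \emph{admissible} if $L\to\infty$ and, in the Poisson ensemble only, $\log L=o(n)$. Some restriction is needed in that ensemble, because a factor vanishes identically with probability about $e^{-dn}$.

For $r,\eta>0$, define
\begin{equation}\label{eq:U}
U_\eta(r)=\lim_{n\to\infty}\frac1{2n}\E\log\det\bigl(\eta^2+|r-\bX_1|^2\bigr),\qquad U(r)=\lim_{\eta\downarrow0}U_\eta(r).
\end{equation}
The \emph{cavity law} is the probability measure $\mu$ on $[0,\infty)$ determined by
\begin{equation}\label{eq:mu}
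U(r)=\int\log\max(r,t)\,\mu(dt).
\end{equation}
It is the law of the modulus under the Brown measure \cite{hs07} of the local limit of $\bX_1$.

The cavity law is computed from the distributional equations \cite{rogers,mnr}
\begin{equation}\label{eq:cavity}
g\overset{d}{=}\frac{Y}{r^2+YY^\circ},\qquad
Y\overset{d}{=}\eta+\sum_{j=1}^{N}|\xi_j|^2g_j,\qquad
Y^\circ\overset{d}{=}\eta+\sum_{j=1}^{N^\circ}|\xi_j|^2g_j .
\end{equation}
The variables on each right-hand side are independent, and $\xi_j,g_j$ are copies of $\xi,g$. In the Poisson ensemble, $N$ and $N^\circ$ are Poisson with mean $d$. In the regular ensemble, $N=d$ and $N^\circ=d-1$. We take the solution obtained by iterating from $g=0$. With $Y'$ an independent copy of $Y$,
\begin{equation}\label{eq:cdf}
\mu([0,r])=\lim_{\eta\downarrow0}F_\eta(r),\qquad F_\eta(r)=\E\frac{r^2}{r^2+YY'},
\end{equation}
at every $r>0$ that is not an atom of $\mu$.

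\subsection{The spectrum of a deep product}\label{sec:bulk}

In the regular ensemble, the Lyapunov exponents $\gamma_i=\lim_{L\to\infty}L^{-1}\log s_i(\bP_L)$ exist and are finite and deterministic for each $n$.

\begin{theorem}\label{thm:bulk}
Assume \eqref{eq:weights}. In either ensemble, and for every admissible sequence of depths, both empirical measures
\begin{equation}
\frac1n\sum_{i=1}^n\delta_{s_i(\bP_L)^{1/L}}\qquad\text{and}\qquad\frac1n\sum_{i=1}^n\delta_{|\lambda_i(\bP_L)|^{1/L}}
\end{equation}
converge weakly in probability to $\mu$ as $n\to\infty$. In the regular ensemble, $\frac1n\sum_i\delta_{e^{\gamma_i}}$ also converges weakly to $\mu$.
\end{theorem}

For random phases, the cavity equations can be solved.

\begin{corollary}\label{cor:phases}
In the regular ensemble with $\xi$ uniform on the unit circle,
\begin{equation}\label{eq:okm}
\lim_{n\to\infty}\frac1n\#\{i:\gamma_i\le\log r\}=\mu([0,r])=\frac{(d-1)r^2}{d^2-r^2},\qquad 0<r\le\sqrt d .
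\end{equation}
\end{corollary}

Setting $r=t\sqrt d$ and letting $d\to\infty$ gives $t^2$, which is Newman's triangle law.

Theorem \ref{thm:bulk} can also be read as a statement about one large sparse matrix. Identify layer $L$ with layer $0$, and let $\bC_L$ be the $nL\times nL$ block-cyclic matrix with blocks $\bX_1,\dots,\bX_L$. Its eigenvalues are all the $L$th roots of the eigenvalues of $\bP_L$. For admissible depths, its eigenvalue distribution therefore converges to the rotation-invariant measure with radial part $\mu$. In the setting of Corollary \ref{cor:phases}, this is the oriented Kesten--McKay law \cite{hl,bc}.

\subsection{Convergence in depth, uniformly in width}\label{sec:rate}

For regular graphs we prove a bound at finite $n$, which does not require the graphs to be random or locally tree-like. Let $\gamma_i^{(L)}=L^{-1}\E\log s_i(\bP_L)$. Let $\bT_\ell$ be the unweighted adjacency matrix of the $\ell$th graph divided by $d$.

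\begin{theorem}\label{thm:rate}
Assume \eqref{eq:weights}, and let the graphs be i.i.d.\ with any law supported on $d$-regular bipartite multigraphs. Fix $\rho<1$ and put $\pi=\Prob(s_2(\bT_2\bT_1)>\rho)$. For all $x\in\mathbb R$, $n\ge2$ and $L\ge1$,
\begin{equation}
0\le\frac1n\sum_{i=1}^n\max\bigl(\gamma_i^{(L)},x\bigr)-\frac1n\sum_{i=1}^n\max(\gamma_i,x)\le C\Bigl(\frac1{\sqrt L}+\pi\Bigr),
\end{equation}
where $C$ depends only on $x$, $d$, $\rho$, and the law of $\xi$.
\end{theorem}

If every layer uses the same expander, one can take $\pi=0$.

The left inequality is subadditivity of volumes. The difficulty, here and in Theorem \ref{thm:bulk}, is the opposite bound: the directions expanded by one stretch of the product might be contracted by the next. We cut the product into blocks $\bB_b$. We first show that the volume growth of the whole product is at least the sum of the volume growths of the rescaled blocks $e^{-p_b}\bB_be^{p_{b-1}}$, minimized over real diagonal matrices $p_b$. The error is $O(n)$ per block, whatever the length of the block. So the only way for consecutive blocks to be badly aligned is through a diagonal rescaling. We then use expansion to show that the optimal $p_b$ are close enough to scalars that their effect on a long stretch is negligible.

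\section{The extremal eigenvalues}\label{sec:extreme}

\subsection{The largest eigenvalue}

Define
\begin{equation}\label{eq:R}
R_*=\min_{0<q\le2}\bigl(d\,\E|\xi|^q\bigr)^{1/q}>0 .
\end{equation}
For symmetric weights, $\log R_*$ is the polymer free energy that Cook and Derrida \cite{cook} proposed as the largest Lyapunov exponent.

\begin{theorem}\label{thm:edge}
Assume \eqref{eq:weights}. In either ensemble, the largest point of the support of $\mu$ is $R_*$. Suppose also that $\xi$ and $-\xi$ have the same law. Then, for admissible depths with $L/\log n\to\infty$,
\begin{equation}
\lambda_{\max}(\bK)^{1/2L}\to R_*\qquad\text{and}\qquad\max_i|\lambda_i(\bP_L)|^{1/L}\to R_*
\end{equation}
in probability. In the regular ensemble with such weights, $\gamma_1\to\log R_*$.
\end{theorem}

The second moment suggests the value $(d\,\E|\xi|^2)^{1/2}$, but $R_*$ can be smaller. For standard real Gaussian weights, $R_*=\sqrt d$ exactly when $\log d\ge\E[\xi^2\log\xi^2]$, that is, when $d\ge2.07\ldots$.

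\subsection{The zero eigenvalues}

In the regular ensemble, $\bK$ is almost surely invertible. In the Poisson ensemble, every factor has a kernel of dimension proportional to $n$, so one might expect the rank fraction to decay to zero with depth. It does not.

\begin{theorem}\label{thm:rank}
Assume \eqref{eq:weights}. In the Poisson ensemble, for every admissible sequence of depths,
\begin{equation}
\frac1n\rank\bK\to1-\mu(\{0\})>0
\end{equation}
in probability. The limit depends only on $d$.
\end{theorem}

The assumption $d>1$ is sharp here. For $d\le1$, only $o(n)$ vertices of layer $0$ start a path that reaches layer $L$.

\section{Conclusion}\label{sec:conclusion}

For the two ensembles considered here, the cavity equations of one non-Hermitian factor determine the bulk spectrum and the rank of a deep product. For symmetric weights and $L\gg\log n$, they also determine the growth rate of its largest eigenvalue. The argument needs no invariance and no estimate on the least singular value of a shifted matrix.

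We do not treat discrete weights, such as random signs, because exact cancellations invalidate Lemma \ref{lem:anti}. We obtain no limit law for the eigenvalues of $\bP_L$ at fixed depth, because our errors are small only when they are spread over many layers. We have also not addressed local statistics, or depths exponential in $n$ in the Poisson ensemble. Finally, it would be useful to extend the method to Jacobians of sparse nonlinear networks, whose factors are dependent.

\appendix

\section{Preliminaries at fixed depth}\label{app:fixed}

For a square matrix, let
\begin{equation}
V_k(\bA)=\sum_{i\le k}\log s_i(\bA),\qquad \Lambda(\bA)=\max_{k\ge0}V_k(\bA)=\sum_i\log_+s_i(\bA),
\end{equation}
with $V_0=0$. Since $V_k$ is the logarithm of the norm of the $k$th exterior power, $V_k(\bA\bB)\le V_k(\bA)+V_k(\bB)$. The same subadditivity holds for $\Lambda$ and for $\max_{k\le j}V_k$. Every minor of order $k$ has modulus at most $e^{V_k}$. Also $\Lambda(\bA)\le\|\bA\|_F^2$, so
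\begin{equation}\label{eq:apriori}
\E\Lambda(\bQ)\le Cnw\quad\text{for a product $\bQ$ of $w$ factors.}
\end{equation}
For regular graphs this bound also holds conditionally on the graphs.

\begin{lemma}\label{lem:fixed}
Fix $W\ge1$ and $r,\eta>0$. In either ensemble, the following hold as $n\to\infty$.
\begin{enumerate}
\item[(a)] The singular value distribution of $\bP_W$ converges weakly in probability to a deterministic law $\nu_W$. Moreover, $n^{-1}\Lambda(\bP_W/r^W)$ converges in $L^1$ to $u_W(r)=\int\log_+(s/r^W)\,\nu_W(ds)$.
\item[(b)] For $|z|=r$, $(2nW)^{-1}\log\det(\eta^2+|z-\bC_W|^2)$ converges in $L^1$ to $U_\eta(r)$. This limit does not depend on $W$, and it depends on $\xi$ only through the law of $|\xi|$. It is convex in $\log r$, and $rU_\eta'(r)=F_\eta(r)$.
\end{enumerate}
\end{lemma}

\begin{proof}
This is the standard local convergence argument \cite{bl}. Delete the edges whose weight exceeds a large cutoff in modulus or which touch a vertex of degree above that cutoff. This changes each matrix by a perturbation whose expected rank is an arbitrarily small fraction of $n$. After the deletion, the moments of the squared singular values are averages of bounded local functions of the graph, so they converge in probability. This gives weak convergence. The expected squared Frobenius norms are $O(n)$, which controls the logarithmic tails and gives convergence in $L^1$.

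For every $W$, the graph of $\bC_W$ converges locally to the same oriented tree, with $d$ or Poisson$(d)$ edges entering and leaving the root. On a tree, conjugation by a diagonal unitary changes the phases of the weights arbitrarily. So the limit in (b) depends only on $|z|$ and on the law of $|\xi|$. The expression in (b) is subharmonic in $z$, so its radial limit is convex in $\log r$.

Its derivative in $z=r$ is the average, over vertices $v$, of the real part of the entry linking the two copies of $v$ in
\[
\begin{pmatrix}-i\eta&r-\bC_W\\ r-\bC_W^*&-i\eta\end{pmatrix}^{-1}.
\]
On the tree, Schur complements give the recursion \eqref{eq:cavity}, and the $2\times2$ block of this inverse at the root is
\[
\begin{pmatrix}-iY&r\\ r&-iY'\end{pmatrix}^{-1}.
\]
Its off-diagonal entry is $r/(r^2+YY')$. For large $\eta$ the recursion is a contraction in $L^1$, so both its iterates and the entries at finite $n$ converge. These entries are analytic in $\eta$ and bounded by $1/\operatorname{Re}\eta$ on the right half-plane. Vitali's theorem extends the convergence to all $\eta>0$, and dominated convergence gives $rU_\eta'=F_\eta$.
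\end{proof}

The sequence $u_W(r)$ is subadditive, so we may set
\begin{equation}
u(r)=\inf_W\frac{u_W(r)}W=\lim_{W\to\infty}\frac{u_W(r)}W .
\end{equation}
Replacing $\xi$ by $\xi/r$ preserves \eqref{eq:weights}. We therefore take $r=1$ until Appendix \ref{app:limit}, and write $u_W$ and $u$. By Weyl's majorization inequality,
\begin{equation}\label{eq:chain}
\log|\det(\bI-\bP_L)|-n\log2\le\sum_i\log_+|\lambda_i(\bP_L)|\le\Lambda(\bP_L).
\end{equation}
Cut $\bP_L$ into stretches of length $W$, apply Lemma \ref{lem:fixed}(a) to them and \eqref{eq:apriori} to the remainder, and then let $W\to\infty$. This gives
\begin{equation}\label{eq:upper}
\E\Bigl(\frac{\Lambda(\bP_L)}{nL}-u\Bigr)_+\to0\qquad\text{whenever }n,L\to\infty .
\end{equation}
The next three appendices prove the matching lower bound on the left side of \eqref{eq:chain}.

\section{The scaling inequality}\label{app:scaling}

This appendix applies to both ensembles and to the setting of Theorem \ref{thm:rate}. Both of its tools have been used in algorithms for subdeterminant maximization \cite{aog,sv,esv}.

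\subsection{Step I: Excluding cancellations}

A polynomial is \emph{multi-affine} if it has degree at most one in each variable. We write $\|f\|$ for the largest modulus of a coefficient of $f$.

\begin{lemma}\label{lem:anti}
Let $\sigma=\alpha/4$. If $f\ne0$ is multi-affine in $M$ independent weights, then $\E|f|^{-\sigma}\le C^M\|f\|^{-\sigma}$. Consequently, $\E(\log\|f\|-\log|f|)_+\le C(M+1)$.
\end{lemma}

\begin{proof}
By \eqref{eq:weights}, $\sup_a\E|a+\xi|^{-2\sigma}\le C$. For $|a|\ge1$, splitting at $|\xi|=|a|/2$ and using the Cauchy--Schwarz and Markov inequalities gives
\[
\E|a+\xi|^{-\sigma}\le2^\sigma|a|^{-\sigma}+C\,\Prob(|\xi|>|a|/2)^{1/2}\le C|a|^{-\sigma}.
\]
Hence $\E|a+b\xi|^{-\sigma}\le C\max(|a|,|b|)^{-\sigma}$ for all $a,b$. Write $f=f_0+\xi_Mf_1$, integrate over $\xi_M$, and apply induction to whichever of $f_0,f_1$ contains the largest coefficient. The last claim follows from Jensen's inequality.
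\end{proof}

Let $\bQ$ be a product of $w$ consecutive factors. Call a set $S$ in its first layer and a set $S'$ in its last layer \emph{linked} if $|S|=|S'|$ and they are joined by $|S|$ vertex-disjoint paths. Paths always run forward through the layers, and the pair of empty sets counts as linked.

By the Lindstr\"om--Gessel--Viennot lemma, $\det\bQ_{S',S}$ is the signed sum, over such path systems, of the products of their edge weights. It is therefore zero for unlinked pairs, and multi-affine with nonzero coefficients $\pm1$ for linked pairs. Define
\begin{equation}
\kappa(\bQ)=\max_{S,S'\text{ linked}}\bigl(-\log|\det\bQ_{S',S}|\bigr)\ge0 .
\end{equation}
If the graphs have $M$ edges in total, Lemma \ref{lem:anti} gives
\begin{equation}\label{eq:kappa}
\E\bigl[e^{\sigma\kappa(\bQ)}\mid\text{graphs}\bigr]\le4^nC^M,\qquad\text{and hence}\qquad\E\kappa(\bQ)\le Cnw .
\end{equation}

\subsection{Step II: Decoupling the blocks}

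We use the following theorem of Gurvits \cite{gurvits}. If $\bA_1,\dots,\bA_M$ are positive semidefinite Hermitian $M\times M$ matrices, then the coefficient of $x_1\cdots x_M$ in $\det(\sum_ix_i\bA_i)$ is at least
\[
\frac{M!}{M^M}\,\inf_{x_1,\dots,x_M>0}\frac{\det(\sum_ix_i\bA_i)}{x_1\cdots x_M}.
\]
For a real vector $p$, let $e^p$ be the diagonal matrix with entries $e^{p(i)}$, and let $p(S)=\sum_{i\in S}p(i)$.

\begin{lemma}\label{lem:gurvits}
Every complex $M\times M$ matrix $\bG$ satisfies
\[
\max_S\log|\det\bG_{S,S}|\ge\inf_{p\in\mathbb R^M}\Lambda(e^{-p}\bG e^p)-M .
\]
\end{lemma}

\begin{proof}
Take $\bA_i=\mathbf e_i\mathbf e_i^*+\bG\mathbf e_i\mathbf e_i^*\bG^*$, where $\mathbf e_i$ are the coordinate vectors. By the Cauchy--Binet formula, the coefficient in Gurvits's theorem is $\sum_S|\det\bG_{S,S}|^2$. For $x_i=e^{2p(i)}$, the ratio in that theorem equals $\det(\bI+|e^{-p}\bG e^p|^2)$, which is at least $e^{2\Lambda(e^{-p}\bG e^p)}$. It remains to note that there are $2^M$ sets $S$ and that $M!/M^M\ge e^{-M}$.
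\end{proof}

Cut the product into $J\ge2$ blocks of consecutive factors, so that $\bP_L=\bB_J\cdots\bB_1$. Index the blocks cyclically, identifying layer $L$ with layer $0$. \emph{Interface} $b$ is the layer between blocks $b$ and $b+1$. A \emph{potential} is a family of vectors $p_b\in\mathbb R^n$, one for each interface. Set
\begin{equation}
\Lambda_b(p)=\Lambda\bigl(e^{-p_b}\bB_be^{p_{b-1}}\bigr),\qquad
D_b(p)=\max_{S,S'\text{ linked in block }b}\bigl[p_{b-1}(S)-p_b(S')\bigr]\ge0 .
\end{equation}
Thus $D_b$ is the largest total drop of the potential along disjoint paths through block $b$.

\begin{proposition}\label{prop:scaling}
There are random variables $\mathcal E,\mathcal D\ge0$ with $\E\mathcal E\le CnJ$ and $\E\mathcal D\le CnL$ such that, almost surely, some potential $p$ satisfies
\begin{equation}\label{eq:scaling}
\log|\det(\bI-\bP_L)|\ge\sum_b\Lambda_b(p)-\mathcal E,\qquad\sum_bD_b(p)\le\mathcal D .
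\end{equation}
The constant does not depend on the lengths of the blocks.
\end{proposition}

\begin{proof}
By the Cauchy--Binet formula,
\[
f:=\det(\bI-\bP_L)=\sum_{|S_1|=\dots=|S_J|}(-1)^{|S_1|}\prod_b\det(\bB_b)_{S_b,S_{b-1}},\qquad S_0=S_J .
\]
Let $\mathsf E$ be the set of edges that belong to the last factor of some block, so that $\E|\mathsf E|=dnJ$. Condition on the graphs and on all other weights. Then $f$ is multi-affine in the weights of $\mathsf E$, with constant term $1$.

A monomial determines the sets $S_b$, because they are the endpoints of its edges. So different terms of the sum share no monomials, and each term has modulus at most $\|f\|\prod_{e\in\mathsf E}(1+|\xi_e|)$. By Lemma \ref{lem:anti}, $\log|f|$ is at least the logarithm of the largest modulus of a term, minus a nonnegative error of mean at most $CnJ$.

Up to sign, these terms are the principal minors that can be nonzero in the block-cyclic matrix $\bG$ with blocks $\bB_b$. Moreover, $\Lambda(e^{-p}\bG e^p)=\sum_b\Lambda_b(p)$. Choose $p$ so that this sum is within $1$ of its infimum and is no larger than its value at $p=0$. Lemma \ref{lem:gurvits}, with $M=nJ$, gives the first inequality.

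A linked minor of the rescaled block shows that $\Lambda_b(p)\ge D_b(p)-\kappa(\bB_b)$. Hence the second inequality holds with $\mathcal D=\sum_b[\Lambda(\bB_b)+\kappa(\bB_b)]$. Its mean is bounded by \eqref{eq:apriori} and \eqref{eq:kappa}.
\end{proof}

A \emph{window} is a run of consecutive blocks, from interface $a$ to interface $a'$. Write $\bQ=\bB_{a'}\cdots\bB_{a+1}$. The potentials at the inner interfaces cancel in the product, so
\begin{equation}\label{eq:window}
\sum_{b=a+1}^{a'}\Lambda_b(p)\ge V_k\bigl(e^{-p_{a'}}\bQ e^{p_a}\bigr)\qquad\text{for every }k .
\end{equation}
We will use the same $k$ in every window. The constant parts of the potentials then cancel around the cycle.

\section{The lower bound for regular factors}\label{app:regular}

We work in the setting of Theorem \ref{thm:rate}. Fix $m\ge2$, put $W=m^2$, and let $L\ge4W$. Use $J=\lfloor L/m\rfloor$ blocks of length $m$, except that the last one absorbs the remainder. Let $p$ be given by Proposition \ref{prop:scaling}.

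\subsection{Step I: Bounding the potential}

Let $c_b$ be the mean of the entries of $p_b$, and let $\bT_{(b)}$ be the product of the matrices $\bT_\ell$ in block $b$. Set
\[
e_b=\sum_{i,j}(\bT_{(b)})_{ji}\,|p_{b-1}(i)-p_b(j)| .
\]
By K\"onig's theorem, each graph is a union of $d$ perfect matchings. Choosing one of them uniformly in each factor gives $n$ disjoint paths through the block, and the path from $i$ ends at $j$ with probability $(\bT_{(b)})_{ji}$. Keep the paths along which the potential drops, and average over the choice. This gives $2D_b\ge e_b+n(c_{b-1}-c_b)$. Summing around the cycle,
\begin{equation}\label{eq:energy}
\sum_be_b\le2\mathcal D .
\end{equation}

Call a block \emph{good} if $s_2(\bT_{(b)})\le\rho$. Since the $\bT_\ell$ are doubly stochastic, each block is good with probability at least $1-\pi$. For a good block and indicator vectors $f,f'$ with means $\bar f,\bar f'$,
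\begin{align*}
\sum_{i,j}(\bT_{(b)})_{ji}|f(i)-f'(j)|&=\|f\|_2^2+\|f'\|_2^2-2\langle f',\bT_{(b)}f\rangle\\
&\ge(1-\rho)\bigl(\|f-\bar f\|_2^2+\|f'-\bar f'\|_2^2\bigr)
=\frac{1-\rho}2\bigl(\|f-\bar f\|_1+\|f'-\bar f'\|_1\bigr).
\end{align*}
Integrating over the level sets of the potential gives, for every good block,
\begin{equation}\label{eq:poincare}
\|p_{b-1}-c_{b-1}\|_1+\|p_b-c_b\|_1\le\frac{2e_b}{1-\rho}.
\end{equation}

\subsection{Step II: Summing over windows}

Let $v_W=\max_k\E V_k(\bP_W)\in[0,CnW]$, and fix a maximizing $k$. Call a window good if its first and last blocks are good. For a good window, subadditivity of $V_k$ gives
\[
V_k(e^{-p_{a'}}\bQ e^{p_a})\ge V_k(\bQ)+k(c_a-c_{a'})-\|p_a-c_a\|_1-\|p_{a'}-c_{a'}\|_1 .
\]
For an arbitrary window, fix $n$ disjoint paths through it and average over the subfamilies of size $k$. Some subfamily has total drop at least $k(c_a-c_{a'})$, so
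\[
V_k(e^{-p_{a'}}\bQ e^{p_a})\ge k(c_a-c_{a'})-\kappa(\bQ).
\]
By \eqref{eq:poincare}, in both cases the right side of \eqref{eq:window} is at least
\begin{equation}\label{eq:regwindow}
V_k(\bQ)+k(c_a-c_{a'})-C(e_{a+1}+e_{a'})-\mathbf 1_{\text{not good}}\bigl(\Lambda(\bQ)+\kappa(\bQ)\bigr).
\end{equation}

Partition the cycle into $\lfloor J/m\rfloor$ windows of $m$ blocks, with the last one absorbing the remainder. Sum \eqref{eq:regwindow} over the windows, and average over the $J$ rotations of the partition. The four terms contribute as follows.
\begin{itemize}
\item All but at most two windows have exactly $W$ factors, and each of these contributes $v_W$ in expectation. The others contribute at least $-CnW$, by \eqref{eq:kappa}.
\item The terms $k(c_a-c_{a'})$ cancel.
\item The terms $e_b$ cost at most $C\mathcal D/m$, by \eqref{eq:energy}.
\item Goodness depends only on the graphs. By \eqref{eq:apriori} and \eqref{eq:kappa}, the last terms cost at most $C\pi nL$ in expectation.
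\end{itemize}
Proposition \ref{prop:scaling} now gives
\begin{equation}\label{eq:reglower}
\frac1{nL}\E\log|\det(\bI-\bP_L)|\ge\frac{v_W}{nW}-C\Bigl(\frac1{\sqrt W}+\pi+\frac WL\Bigr).
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:rate}]
By rescaling $\xi$, we may take $x=0$. Kingman's subadditive ergodic theorem shows that $V_k(\bP_L)/L$ converges almost surely and in $L^1$ to $\gamma_1+\dots+\gamma_k=\inf_L\E V_k(\bP_L)/L$. This limit is finite by \eqref{eq:kappa}. Since $\sum_i(\gamma_i^{(L)})_+=v_L/L$, the left inequality follows.

Letting $L\to\infty$ in \eqref{eq:reglower} and using \eqref{eq:chain} gives the right inequality at every square depth $W\ge4$. For a general depth $L\ge4$, take $m=\lfloor\sqrt L\rfloor$ and use $v_L\le v_{m^2}+Cn\sqrt L$. For $L<4$, use \eqref{eq:apriori}.
\end{proof}

We now specialize to the regular ensemble. Bordenave and Collins \cite{bordenavecollins} proved that the norm of a polynomial in independent uniform permutation matrices, restricted to vectors of mean zero, converges in probability to its norm in the regular representation of the free group. For $\bT_2\bT_1$, this limit is less than $1$ by Kesten's criterion \cite{kesten}, because the words in $(\bT_2\bT_1)^*\bT_2\bT_1$ generate a non-abelian free group. Hence $\pi\to0$ for some $\rho<1$.

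Next, take $k=\lfloor n(\nu_W((1,\infty))-\delta)_+\rfloor$. By Lemma \ref{lem:fixed}(a), $V_k(\bP_W)/n$ is at least $u_W-o_\delta(1)$ with probability tending to one. Its negative part is at most $\kappa(\bP_W)/n$, which is uniformly integrable by \eqref{eq:kappa}. Since also $v_W\le\E\Lambda(\bP_W)$, we get $v_W/n\to u_W$. Letting $W\to\infty$ in \eqref{eq:reglower} and in Theorem \ref{thm:rate} gives
\begin{equation}\label{eq:regfinal}
\liminf_{n,L\to\infty}\frac1{nL}\E\log|\det(\bI-\bP_L)|\ge u,\qquad\lim_{n\to\infty}\frac1n\sum_i(\gamma_i)_+=u .
\end{equation}

\section{The lower bound for Poisson factors}\label{app:poisson}

Poisson graphs have dead ends, on which the potential cannot be controlled. We instead control it on most of the vertices that lie on long paths. Let $\theta(d)>0$ be the survival probability of a Poisson$(d)$ branching process.

We say that an event holds \emph{with overwhelming probability} if it fails with probability at most $e^{-cn}$, for some $c>0$ and all large $n$. Consider a fixed number of layers, and a property of a vertex that is determined by its neighborhood of fixed radius. With overwhelming probability, the fraction of vertices of a layer having this property is within any fixed tolerance of its probability on the limiting tree. Indeed, finitely many neighborhood types carry almost all the mass, and changing one edge changes the count of each type by a bounded amount. Azuma's inequality therefore applies after conditioning on the numbers of edges.

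\subsection{Step I: Linking large sets}

For a block, let $F$ and $F'$ be the sets of vertices in its first and last layers that lie on a path crossing the whole block.

\begin{lemma}\label{lem:link}
Let $\epsilon>0$. For every sufficiently large $m$ there is $c>0$ such that, with overwhelming probability, a block of length $m$ has the following property. Any sets $A\subset F$ and $A'\subset F'$ of size at least $\epsilon n$ are joined by $\lceil cn\rceil$ vertex-disjoint paths.
\end{lemma}

\begin{proof}
We use sprinkling, as in \cite{abs}. Choose $d'\in(1,d)$ with $\theta(d)-\theta(d')<\epsilon/10$. Write the graph as the union of a \emph{base graph}, with edge probability $d'/n$, and an independent graph with edge probability at least $(d-d')/n$. Number the layers $0,\dots,m$.

\emph{Large sets have many descendants.} In this part, ancestors and descendants are taken in the base graph. Call a vertex in layer $t$ \emph{light} if it has at most $M(d')^t$ ancestors in layer $0$. Call a vertex in layer $0$ \emph{$t$-good} if it has at least $(d')^t/M$ light descendants in layer $t$.

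Let $Z_t$ be the size of generation $t$ of a Poisson$(d')$ branching process. The martingale $Z_t/(d')^t$ is bounded in $L^3$, and its infimum is positive on survival. So, for large $M$, with probability at least $\theta(d')-\epsilon/10$ we have $Z_t\ge2(d')^t/M$ for all $t$. On the limiting tree, counting ancestor--descendant pairs shows that the expected number of descendants in layer $t$ that are not light is
\[
\E\bigl[Z_t\,\mathbf 1\{Z_t>M(d')^t\}\bigr]\le C(d')^t/M^2 .
\]
By Markov's inequality, this number exceeds $(d')^t/M$ with probability at most $C/M$. Fix $M$, independently of $m$, so that this is at most $\epsilon/10$.

A vertex of layer $0$ then lies in $F$ and is $t$-good with limiting probability at least $\theta(d)-3\epsilon/10$. For large $m$, it lies in $F$ with limiting probability at most $\theta(d)+\epsilon/10$. Hence, with overwhelming probability, for each $t\le m$ at most $\epsilon n/2$ vertices of $F$ fail to be $t$-good.

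On this event, any $A\subset F$ with $|A|\ge3\epsilon n/4$ contains at least $\epsilon n/4$ vertices that are $t$-good. Counting their light descendants shows that $A$ has at least $\beta n$ descendants in every layer, where $\beta=\epsilon/(4M^2)$. By symmetry, any $A'\subset F'$ with $|A'|\ge3\epsilon n/4$ has at least $\beta n$ ancestors in every layer.

\emph{Large sets are joined by a path.} Condition on the base graph. Consider any sets $A$ and $A'$ that have, respectively, at least $\beta n$ descendants and $\beta n$ ancestors in every layer. The probability that no added edge runs from a descendant of $A$ to an ancestor of $A'$ is at most $e^{-(d-d')\beta^2mn}$. For large $m$, this beats the union bound over $4^n$ pairs. So, with overwhelming probability, any $A\subset F$ and $A'\subset F'$ of size at least $3\epsilon n/4$ are joined by a path.

\emph{Large sets are joined by many paths.} We now work in the full graph, and count a vertex as its own descendant. Choose $M'$, depending on $m$, so that with overwhelming probability at most $\epsilon n/8$ vertices of layer $0$ have a descendant with more than $M'$ ancestors in layer $0$. Let $c=\epsilon/(8M')$.

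For any set $H$ of at most $cn$ vertices, at most $\epsilon n/4$ vertices of layer $0$ have a descendant in $H$. If $|A|,|A'|\ge\epsilon n$, the remaining vertices of $A$ are joined to $A'$ by a path, and this path avoids $H$. Menger's theorem completes the proof.
\end{proof}

\subsection{Step II: Bounding the potential}

Fix $0<\epsilon<\theta(d)^2/3$ and put $j=\lceil\epsilon n\rceil$. Fix $m$ and $c$ such that Lemma \ref{lem:link} holds for the lengths $m$ and $m+1$. Cut the product into $J$ blocks of these two lengths, and let $p$ be given by Proposition \ref{prop:scaling}.

Let $\Omega_b$ be the set of vertices at interface $b$ that end a path crossing block $b$ and start a path crossing block $b+1$. The limiting density of $\Omega_b$ is at least $\theta(d)^2$. Since $\log L=o(n)$, a union bound shows that, with probability tending to one, $|\Omega_b|\ge2j$ for all $b$ and every block has the property in Lemma \ref{lem:link}. We work on this event.

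Let $p_b^-\le p_b^+$ be the $j$th smallest and $j$th largest values of $p_b$ on $\Omega_b$. Apply the lemma to the $j$ vertices of $\Omega_{b-1}$ with the highest potential and the $j$ vertices of $\Omega_b$ with the lowest. This gives $D_b\ge\lceil cn\rceil(p_{b-1}^+-p_b^-)$. Summing around the cycle,
\begin{equation}\label{eq:osc}
\sum_b(p_b^+-p_b^-)\le\frac{\mathcal D}{cn}.
\end{equation}

\subsection{Step III: Summing over windows}

Fix an integer $h\ge1$, and put $W=(h+3)(m+1)$. For each $a$, let $\bQ_a^+$ be the product of $W$ cyclically consecutive factors, starting with the first factor of block $a$. It has the law of $\bP_W$. Let $N_a$ be the number of its singular values that exceed $1$, and let $\bar N=\E N_a$.

Resampling one row of one factor changes $\bQ_a^+$ by a matrix of rank at most one, and so changes $N_a$ by at most one. McDiarmid's inequality gives $\Prob(|N_a-\bar N|>j)\le2e^{-2\epsilon^2n/W}$. We may therefore also assume that $|N_a-\bar N|\le j$ for all $a$. Set $k=\max(0,\lfloor\bar N\rfloor-3j)$.

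Consider a window of $h$ or $h+1$ blocks, from interface $a$ to interface $a'$, with product $\bQ$. Then $\bQ_a^+=\bR\bQ\bB_a$, where $\bR$ begins with the whole of block $a'+1$. Form $\bQ'$ from $\bQ$ by keeping only
\begin{itemize}
\item the columns $i\in\Omega_a$ with $p_a(i)\ge p_a^-$, and
\item the rows $i\in\Omega_{a'}$ with $p_{a'}(i)\le p_{a'}^+$,
\end{itemize}
and setting the other entries to zero. Multiplying by a contraction cannot increase any singular value, so
\begin{equation}\label{eq:P1}
V_k(e^{-p_{a'}}\bQ e^{p_a})\ge V_k(\bQ')+k(p_a^--p_{a'}^+).
\end{equation}

Every path contributing to $\bQ_a^+$ passes through $\Omega_a$ and $\Omega_{a'}$, and we discarded fewer than $j$ vertices from each of these sets. Hence $\bR\bQ'\bB_a$ differs from $\bQ_a^+$ by a matrix of rank at most $2j$. By interlacing and subadditivity,
\begin{equation}\label{eq:P2}
V_k(\bQ')\ge\sum_{i=2j+1}^{2j+k}\log s_i(\bQ_a^+)-\Lambda(\bR)-\Lambda(\bB_a).
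\end{equation}
By the choice of $k$, all terms of this sum are positive, and it omits at most $5j$ of the positive terms of $\Lambda(\bQ_a^+)$. The omitted terms total at most
\begin{equation}\label{eq:P3}
\max_{i\le5j}V_i(\bQ_a^+)\le\sum_\ell\max_{i\le5j}V_i(\bX_\ell)\le\sqrt{5j}\sum_\ell\|\bX_\ell\|_F,
\end{equation}
where $\ell$ runs over the factors of $\bQ_a^+$.

Let $\mathcal E_a$ be the right side of \eqref{eq:P3}, plus the sum of $\Lambda(\bX_\ell)$ over the factors of $\bQ_a^+$ outside blocks $a+1,\dots,a+h$. There are at most $W-hm=h+3m+3$ such factors, so
\[
\E\mathcal E_a\le Cn\bigl(\sqrt\epsilon\,hm+h+m\bigr).
\]
By \eqref{eq:P1}--\eqref{eq:P3}, the right side of \eqref{eq:window} is at least $\Lambda(\bQ_a^+)-\mathcal E_a+k(p_a^--p_{a'}^+)$.

Partition the cycle into $J'$ windows of $h$ or $h+1$ blocks. Then $L/W\le J'\le L/(hm)$ and $J'\le J/h$. Sum over the windows, and average over the $J$ rotations of the partition. Using \eqref{eq:scaling} and \eqref{eq:osc}, we find that with probability tending to one
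\begin{equation}
\frac{\log|\det(\bI-\bP_L)|}{nL}\ge\frac1J\sum_a\frac{\Lambda(\bQ_a^+)}{nW}
-\Bigl[\frac1J\sum_a\frac{\mathcal E_a}{nhm}+\frac{\mathcal D}{chnL}+\frac{\mathcal E}{nL}\Bigr].
\end{equation}
The first term converges in $L^1$ to $u_W/W\ge u$. The bracket is nonnegative, and its mean is at most
\[
C\Bigl(\sqrt\epsilon+\frac1m+\frac1h+\frac1{ch}\Bigr),
\]
with $C$ independent of $\epsilon$, $m$ and $h$. Choose $\epsilon$ small, then $m$ large, and then $h$ large. Markov's inequality gives, for admissible depths and every $\delta>0$,
\begin{equation}\label{eq:poifinal}
\Prob\Bigl(\frac{\log|\det(\bI-\bP_L)|}{nL}<u-\delta\Bigr)\to0 .
\end{equation}

\section{Identifying the limit}\label{app:limit}

We restore the parameter $r$. Combine \eqref{eq:chain} and \eqref{eq:upper} with \eqref{eq:regfinal} or \eqref{eq:poifinal}. For admissible depths, each of
\begin{equation}\label{eq:three}
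\frac{\log|\det(\bI-\bP_L/r^L)|}{nL},\qquad
\frac1n\sum_i\log_+\frac{|\lambda_i(\bP_L)|^{1/L}}r,\qquad
\frac1n\sum_i\log_+\frac{s_i(\bP_L)^{1/L}}r
\end{equation}
converges in probability to $u(r)$.

\subsection{Step I: Comparing with the regularized determinant}

\begin{lemma}\label{lem:identify}
For every $r>0$, $u(r)+\log r=U(r)$.
\end{lemma}

\begin{proof}
We have
\[
|\det(r^L-\bP_L)|^2=|\det(r-\bC_L)|^2\le\det(\eta^2+|r-\bC_L|^2).
\]
Let $L\to\infty$ so slowly that Lemma \ref{lem:fixed}(b) still holds with $W=L$. The first limit in \eqref{eq:three} gives $u(r)+\log r\le U_\eta(r)$ for every $\eta>0$.

For the converse, fix $W$ and $\eta\le1$, and let $\omega=e^{2\pi i/W}$. Each $\omega^j\bC_W$ is unitarily similar to $\bC_W$. By polar decomposition, there are unitary matrices $\mathbf U_j$ with
\[
|\det(r-\omega^j\bC_W+\eta\mathbf U_j)|=\prod_i\bigl(s_i(r-\bC_W)+\eta\bigr)\ge\det(\eta^2+|r-\bC_W|^2)^{1/2}.
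\]
The product of the matrices on the left, over $j=0,\dots,W-1$, equals $r^W-\bC_W^W+\mathbf E$. Every term of $\mathbf E$ contains a factor $\eta$, and $\E\operatorname{tr}|\bC_W|^q=O(n)$ for each $q$. By H\"older's inequality, $\E\operatorname{tr}|\mathbf E|\le C_{W,r}\eta n$.

We apply the Seiler--Simon inequality \cite{seilersimon},
\[
|\det(\bI+\bA+\bB)|\le\det(\bI+|\bA|)\det(\bI+|\bB|),
\]
to obtain
\[
\frac W2\log\det(\eta^2+|r-\bC_W|^2)\le nW^2\log r+\Lambda(\bC_W^W/r^W)+nW\log2+r^{-W}\operatorname{tr}|\mathbf E| .
\]
The matrix $\bC_W^W$ is block diagonal, with $W$ blocks distributed as $\bP_W$. Take expectations, divide by $nW^2$, and let $n\to\infty$:
\[
U_\eta(r)\le\log r+\frac{u_W(r)+\log2}W+C_{W,r}\eta .
\]
Now let $\eta\downarrow0$, and then $W\to\infty$.
\end{proof}

\subsection{Step II: Recovering the measures}

\begin{proof}[Proof of Theorem \ref{thm:bulk}]
For a probability measure $\nu$ on $[0,\infty)$ with $\int\log_+t\,\nu(dt)<\infty$, the function $\int\log\max(r,t)\,\nu(dt)$ is convex in $\log r$. Its right derivative in $\log r$ is $\nu([0,r])$.

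For each empirical measure in the theorem, this function converges to $U(r)$ at every $r>0$, by \eqref{eq:three}, \eqref{eq:regfinal} and Lemma \ref{lem:identify}. So $U$ is convex in $\log r$, with slopes in $[0,1]$. Also $0\le U(r)-\log r\le u_1(r)\to0$ as $r\to\infty$. Hence \eqref{eq:mu} defines a unique probability measure $\mu$.

Pointwise convergence of convex functions implies convergence of their derivatives wherever the limit is differentiable. The distribution functions therefore converge at every $r>0$ that is not an atom of $\mu$. The same fact, applied to $U_\eta\to U$, gives \eqref{eq:cdf}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:phases}]
Here $g$ is deterministic, and \eqref{eq:cavity} becomes
\[
1=\eta g+(d-1)g^2+\frac{r^2g}{\eta+dg}.
\]
The last term is less than $r^2/d$. For $r^2<d$, it follows that $g$ stays bounded away from zero as $\eta\downarrow0$, and so $g^2\to(1-r^2/d)/(d-1)$. Substituting $Y=Y'=\eta+dg$ into \eqref{eq:cdf} gives \eqref{eq:okm} for all but countably many $r<\sqrt d$. Monotonicity and the continuity of the formula extend it to all $r\le\sqrt d$.
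\end{proof}

\section{Computing the extremal eigenvalues}\label{app:extreme}

\subsection{Step I: The upper bound in Theorem \ref{thm:edge}}

Suppose that $\xi$ is symmetric, and let $q\le2$ attain the minimum in \eqref{eq:R}. Averaging first over the signs of the weights gives
\[
\E\Bigl|\sum_j\xi_jx_j\Bigr|^q\le\E\Bigl(\sum_j|\xi_jx_j|^2\Bigr)^{q/2}\le\E|\xi|^q\sum_j|x_j|^q .
\]
Hence $\E\|\bX_\ell\mathbf x\|_q^q\le R_*^q\|\mathbf x\|_q^q$ for every fixed vector $\mathbf x$. Iterating,
\[
\E s_1(\bP_L)^q\le\E\sum_{i,j}|(\bP_L)_{ij}|^q\le nR_*^{qL}.
\]
For $L/\log n\to\infty$, Markov's inequality gives $s_1(\bP_L)^{1/L}\le R_*+o(1)$ in probability. The same bound holds for the spectral radius. In the regular ensemble, we also get $\gamma_1\le\log R_*$ for every $n$.

Theorem \ref{thm:bulk} with $L=n$ now shows that $\mu$ is supported in $[0,R_*]$. This conclusion holds without symmetry, because multiplying $\xi$ by an independent sign preserves \eqref{eq:weights}, $\mu$ and $R_*$.

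\subsection{Step II: The lower bound in Theorem \ref{thm:edge}}

By Theorem \ref{thm:bulk}, it suffices to show that the support of $\mu$ reaches $R_*$.

Consider a Galton--Watson tree with offspring number $N$ and survival probability $\theta>0$, and give its edges independent weights $|\xi|^2$. For a vertex $v$ at depth $t$, let $w_v$ be the product of the weights on the path to $v$. Let $\mathcal Z_t$ be the sum of $w_v$ over all such vertices. We use the known free energy of the directed polymer on a tree \cite{bpp,chauvin}: almost surely on survival,
\begin{equation}\label{eq:polymer}
\frac1t\log\mathcal Z_t\to\min_{0<\vartheta\le1}\frac1\vartheta\log\bigl(d\,\E|\xi|^{2\vartheta}\bigr)=2\log R_* .
\end{equation}

Suppose that $\mu$ is supported in $[0,r_0]$ with $r_0<R_*$, and fix $r\in(r_0,R_*)$. By \eqref{eq:cdf}, $YY'\to0$ in probability as $\eta\downarrow0$. Since $Y^\circ$ is stochastically dominated by $Y'$, also $YY^\circ\to0$ in probability.

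Choose $a_\eta>0$ with $\E e^{-Y/a_\eta}=1-\theta/2$. Along a subsequence, $Y/a_\eta$ converges in law to a variable $\tilde Y$ with values in $[0,\infty]$, and $\eta/a_\eta$ converges to some $b\in[0,\infty]$. By \eqref{eq:cavity}, $g/a_\eta$ converges in law to $\tilde Y/r^2$, and
\begin{equation}\label{eq:linear}
\tilde Y\overset{d}{=}b+r^{-2}\sum_{j=1}^N|\xi_j|^2\tilde Y_j,\qquad\E e^{-\tilde Y}=1-\theta/2 .
\end{equation}
The second identity shows that $b<\infty$ and that $\Prob(\tilde Y<\infty)>1-\theta$. The first shows that $\Prob(\tilde Y<\infty)$ is a fixed point of the generating function of $N$. The only fixed points in $[0,1]$ are $1-\theta$ and $1$, so $\tilde Y$ is finite almost surely.

The second identity also gives $y>0$ with $\delta=\Prob(\tilde Y\ge y)>0$. Iterating \eqref{eq:linear} shows that $\tilde Y$ stochastically dominates
\[
yr^{-2t}\sum_vw_v\mathbf 1\{\tilde Y_v\ge y\},
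\]
where the $\tilde Y_v$ are independent copies attached to the vertices at depth $t$. Given the weighted tree, this sum over $v$ lies in $[0,\mathcal Z_t]$ and has mean $\delta\mathcal Z_t$. It is therefore at least $\delta\mathcal Z_t/2$ with probability at least $\delta/2$. By \eqref{eq:polymer}, $r^{-2t}\mathcal Z_t\to\infty$ on survival. Hence $\Prob(\tilde Y=\infty)\ge\delta\theta/2$, a contradiction. This proves Theorem \ref{thm:edge}.\qed

\subsection{Step III: The rank}

Let $k=\rank\bP_L=\rank\bK$. Theorem \ref{thm:bulk} gives $k/n\ge\mu((0,\infty))-o(1)$ in probability.

For the converse, $\bP_L$ has a nonzero minor of order $k$, so $V_k(\bP_L)\ge-\kappa(\bP_L)$. For $r<1$, the number of singular values in $(0,r^L)$ is therefore at most
\[
\frac{\Lambda(\bP_L)+\kappa(\bP_L)}{L\log(1/r)} .
\]
By \eqref{eq:apriori} and \eqref{eq:kappa}, this has mean at most $Cn/\log(1/r)$. By Theorem \ref{thm:bulk}, the fraction of singular values that are at least $r^L$ is at most $\mu((0,\infty))+o(1)$ in probability. Letting $r\downarrow0$ proves that $k/n\to1-\mu(\{0\})$.

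This limit is positive, because $R_*>0$ lies in the support of $\mu$. Finally, $k$ is almost surely the largest size of a linked pair of sets, which does not involve the weights. This proves Theorem \ref{thm:rank}.\qed

\end{document}
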